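\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Costly Talk on Arbitrary Networks:\\ Information Clubs That Are Exclusive but Not Closed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents with Gaussian signals about a common state talk privately to their neighbors, and
then try to match both the state and their neighbors' actions. \citet{Pin} shows that
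cliques sustain truthful talk in this game and that a three-agent line need not. We add a
quadratic cost of speaking and Gaussian noise in hearing, both arbitrarily small, and solve
for the most responsive linear equilibrium on every network. It is given by the unique
solution of a water-filling system. As the friction vanishes, it becomes fully revealing on
almost every large network if precisions lie in a fixed positive range, and on every
regular network if precisions are equal and coordination matters no more than accuracy. We
give a necessary and sufficient condition for an agent's action in this equilibrium to
converge to the state: informants count only if they are insulated from poorly informed
agents. A related obstruction applies to all equilibria of the frictionless game. For any
function of the degree that tends to zero, there is a hierarchy of identical agents on
which every equilibrium leaves someone's expected posterior variance above that function.
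\end{abstract}

\section{Introduction}
\label{sec:intro}

Must a group be closed for its members to learn from one another? Few real groups are. A
manager's advisers have subordinates of their own, and a scientist's coauthors have other
coauthors. Someone who wants to act in step with all of her contacts is pulled by people
her listener has never met. She then has a reason to slant what she says, even if she and
her listener would agree completely once the state were known. This paper asks how much
information survives that motive, and where.

We work in the environment of \citet{Pin}. Each agent sees a Gaussian signal of the state,
sends a private message to each neighbor, and chooses an action that trades off accuracy
against coordination with her neighbors. Pin proves that clique components admit a truthful
equilibrium, shows by example that a line need not, and studies the formation of exclusive
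clubs, which are cliques sorted by signal precision. What is communicated on other networks
is left open. The difficulty is that signals are correlated, so each sender's incentives
depend on what her listener hears from everyone else, and on what the listener's neighbors
hear. We make the problem tractable with two frictions that may be arbitrarily small.
Messages are heard with noise, and emphatic messages cost more than mild ones.

Our first result solves this game for every network and every profile of precisions
(Theorem~\ref{thm:solution}). Among linear equilibria there is one in which all actions
covary most with the state and with every signal. Each listener in it allocates weight
across her sources by water-filling. A source has a floor, and receives weight in proportion
to its precision and to the depth of water above that floor. Strategic behavior enters in
one place: a sender's floor is never lower than the amount by which her own action
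underreacts to her signal. The resulting equations are a monotone contraction.

The second result is that, in this equilibrium, revelation does not require closure
(Theorem~\ref{thm:transparent}). We characterize the networks on which every message
becomes fully informative as the friction vanishes. With equal precisions and a
coordination weight of at most one, they include all regular networks, even those without
triangles. With any coordination weight and precisions in a fixed positive range, they
include almost all large networks. Senders who wish to exaggerate end up speaking loudly,
and their listeners discount correctly. The expected cost of doing so does not vanish with
the friction, but on these regular networks it is of order $d^{-2}$ at degree $d$, while
posterior variance is of order $d^{-1}$.

The third result identifies the sense in which exclusivity does matter
(Theorem~\ref{thm:learning}). Along any sequence of networks with vanishing friction, an
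agent's action in this equilibrium converges to the state if and only if she passes every
round of an explicit admission test. She must have almost all her links to agents who passed
the previous round, and she must draw a large total precision from informants who are
themselves insulated from agents who failed it. Without strategic reporting the insulation
requirement disappears. With it, a vanishing minority of uninformed agents can keep almost
everyone from acting correctly in every linear equilibrium, through its effect on the experts.

Finally, the damage done by exposed informants does not depend on linearity or on the
friction. We construct hierarchies of identical agents for which, in every equilibrium of
the original cheap-talk game, sufficiently accurate learning in the middle layers leaves the
top agent with a fixed amount of uncertainty, however many advisers she has
(Theorem~\ref{thm:hierarchy}). No law of large numbers therefore holds uniformly across
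networks, at any rate. The proof lets each adviser report as if the state were slightly
closer to its prior mean, and adds up the gains.

The closest literature studies strategic talk in networks, building on \citet{CS}. In
\citet{HK} and \citet{GGS}, signals are binary and conflict comes from preference biases.
\citet{ADM} show, with two divisions, how coordination creates a bias proportional to the
sender's information. Two recent papers treat networks with continuous, independent types.
\citet{Bhowmik} derive partition conditions for complete networks and a three-player star,
and study costly misreporting to a naive neighbor. \citet{MunifA} obtain a broadcast game
that separates into one scalar problem per sender. Here signals are correlated, messages are
private, listeners are Bayesian, and the senders' problems do not separate.

The frictions are familiar from single-sender models. \citet{AB} and \citet{KOS} show how
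burned money or costly inflated language can separate types, and \citet{BBK} show that noise
can help communication. \citet{SYG} study affine equilibria of a Gaussian channel with a
quadratic message cost, and \citet{MunifB} study a committed sender with a linear bias.
\citet{CMP} and \citet{MW} solve Gaussian network games in which players pay for the
precision of their information. In our model a sender chooses the content of her message
after seeing her signal, and its precision is determined by her incentive to distort it.

The learning results connect to \citet{GJ}, who consider naive updating, and to \citet{ABO},
who emphasize the role of hubs and obtain truthful reporting as an approximate equilibrium.
The first half of our admission test is an iterated version of the cohesion condition of
\citet{Morris}. With many senders and one receiver, \citet{MS} and \citet{AL} give
conditions under which talk is almost fully informative, while \citet{Battaglini} shows that
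aggregation can fail when preference conflict is large relative to signal precision. In our
hierarchy all agents have the same ideal action and likelihood ratios are unbounded.

Section~\ref{sec:model} sets out the game. Section~\ref{sec:linear} solves it and
characterizes full revelation. Section~\ref{sec:clubs} treats learning, and
Section~\ref{sec:conclusion} discusses what remains open. Proofs are collected in
Appendix~\ref{app:proofs}.

\section{Model}
\label{sec:model}

The agents $N=\{1,\ldots,n\}$ are the vertices of an undirected network $g$ with no isolated
vertex. Agent $i$ has neighbors $N_i$, closed neighborhood $\bar N_i=N_i\cup\{i\}$, and
degree $d_i$. The network is given, so link costs are sunk and we omit them. For a vector
$f$ indexed by agents, let
\[
(Pf)_j=\frac1{d_j}\sum_{k\in N_j}f_k .
\]
The state is $\theta\sim\mathcal N(0,\sigma^{-1})$, with $\sigma>0$. The network and all
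parameters are common knowledge. Play has four stages.

\begin{enumerate}
\item \textbf{Information.} Agent $i$ sees $x_i=\theta+\eta_i$, where
$\eta_i\sim\mathcal N(0,\tau_i^{-1})$ and $\tau_i>0$.

\item \textbf{Communication.} Simultaneously, each $i$ chooses $m_{ij}\in\mathbb R$ for each
$j\in N_i$. Agent $j$ alone hears $y_{ij}=m_{ij}+\zeta_{ij}$, where
$\zeta_{ij}\sim\mathcal N(0,\nu)$. The variables $\theta$, $\eta_i$ and $\zeta_{ij}$ are
mutually independent.

\item \textbf{Actions.} Each $i$ chooses $a_i\in\mathbb R$, knowing her signal, what she
said, and what she heard.

\item \textbf{Payoffs.} With $\gamma>0$ and $\lambda\ge0$, agent $i$ receives
\[
U_i=-(a_i-\theta)^2-\frac1{d_i}\sum_{j\in N_i}
\Big(\gamma\,(a_i-a_j)^2+\lambda\,m_{ij}^2\Big).
\]
\end{enumerate}

The continuation game of \citet{Pin} is the case $\lambda=\nu=0$. Equilibrium means perfect
Bayesian equilibrium with square-integrable actions. We assume $\lambda,\nu>0$ until
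Section~\ref{sec:hierarchy}, and write
\[
\rho=\frac{\gamma}{1+\gamma},\qquad
\eps_i=\frac{\lambda\nu}{\gamma}\Var(x_i),\qquad
\bar\eps=\max_i\eps_i .
\]
The two frictions will affect actions and payoffs only through $\eps=(\eps_i)$. If $\E_j$
denotes expectation given $j$'s information at the action stage, optimal actions satisfy
\begin{equation}\label{eq:BR}
a_j=\E_j\big[(1-\rho)\theta+\rho\,(Pa)_j\big].
\end{equation}

\begin{definition}[Linear equilibrium]
An equilibrium is linear if $m_{ij}=\mu_{ij}x_i$ for constants $\mu_{ij}$ and, on the
equilibrium path,
\[
a_j=b_{jj}x_j+\sum_{i\in N_j}\beta_{ji}y_{ij}.
\]
The fidelity of the message from $i$ to $j$ is
$\varphi_{ij}=\mu_{ij}^2/(\mu_{ij}^2+\nu\tau_i)$.
\end{definition}

The message is a signal of $\theta$ with precision $\varphi_{ij}\tau_i$, so fidelity is the
share of the sender's precision that arrives. Deviations are unrestricted. They may be
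nonlinear, and may change several messages and the sender's action together.

\begin{definition}[Honest benchmark]
The honest benchmark is the equilibrium of the action stage when every agent directly
observes the signals in her closed neighborhood. Hats denote its values.
\end{definition}

This equilibrium exists, is unique, and is linear in the signals \citep[Lemma~2]{Pin}.

\section{Linear Equilibria and Full Revelation}
\label{sec:linear}

\subsection{Residuals}

It is convenient to describe actions by what they miss. Let $b_{ji}$ be the coefficient of
$x_i$ in $a_j$. Thus $b_{ji}=\beta_{ji}\mu_{ij}$ for $i\in N_j$, and $b_{ji}=0$ for
$i\notin\bar N_j$. Define the \emph{residuals}
\[
v_j=\E[(\theta-a_j)\theta],\qquad e_{ji}=\E[(\theta-a_j)x_i].
\]
They measure $j$'s underreaction to the state and to $i$'s signal. Direct computation gives
\begin{equation}\label{eq:budget}
b_{ji}=\tau_i(v_j-e_{ji}),\qquad \sigma v_j+\sum_{i\in N}b_{ji}=1 .
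\end{equation}
For any array $e$, put
\[
p_{ji}=\frac{\rho}{d_j}\sum_{k\in N_j}e_{ki}.
\]
By \eqref{eq:BR}, an agent who sees $x_i$ exactly has $e_{ji}=p_{ji}$: she underreacts only
because her neighbors do. An agent who hears nothing from $i$ has $e_{ji}=v_j$. A noisy
message places her between the two.

\begin{definition}[Consistent residuals]
A pair $(v,e)$ is consistent with weights $\pi\in[0,1]^{N\times N}$ if it satisfies
\eqref{eq:budget}, whose first part defines $b$, and
$e_{ji}=\pi_{ji}v_j+(1-\pi_{ji})p_{ji}$ for all $j,i$.
\end{definition}

The honest benchmark has $\pi_{ji}=0$ for $i\in\bar N_j$ and $\pi_{ji}=1$ otherwise.

\begin{lemma}[Positivity]\label{lem:positive}
At most one pair is consistent with given weights. Every consistent pair satisfies
\[
0\le p_{ji}\le e_{ji}\le v_j\le1/\sigma
\qquad\text{and}\qquad
p_{ji}\le\rho(Pv)_j<v_j .
\]
\end{lemma}

\subsection{The responsive equilibrium}

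On a link with $\mu_{ij}\ne0$, the first-order conditions of the speaker and the listener
combine to give
\begin{equation}\label{eq:product}
(e_{ji}-e_{ii})(e_{ji}-p_{ji})=\eps_i .
\end{equation}
The first factor is the speaker's wish to exaggerate. The second is the listener's extra
underreaction caused by noise. When $\eps_i$ is small, one of them must be small. Since
$e_{ii}=p_{ii}$, the larger root of \eqref{eq:product} leads us to define \emph{floors}
\[
h_{ji}=
\begin{cases}
p_{jj}, & i=j,\\[2pt]
\dfrac{p_{ii}+p_{ji}}2+\sqrt{\Big(\dfrac{p_{ii}-p_{ji}}2\Big)^2+\eps_i}\,, & i\in N_j,\\[6pt]
+\infty, & i\notin\bar N_j,
\end{cases}
\]
and to consider the water-filling system
\begin{equation}\label{eq:water}
\sigma v_j+\sum_{i\in\bar N_j}\tau_i\,(v_j-h_{ji})_+=1,
\qquad
e_{ji}=\min\{v_j,h_{ji}\}.
\end{equation}
The system also makes sense at $\eps=0$, where $h_{ji}=\max\{p_{ii},p_{ji}\}$ for
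$i\in\bar N_j$.

\begin{theorem}[Solution on every network]\label{thm:solution}
Fix any network, any precisions, and any $\sigma,\gamma>0$.
\begin{enumerate}[(i)]
\item For each $\eps\ge0$, system \eqref{eq:water} has a unique solution $(v^\eps,e^\eps)$.
It is consistent, satisfies $e^\eps_{jj}=p^\eps_{jj}$, and is obtained by iterating a
contraction of modulus $\rho$. Every entry of $v^\eps-v^0$ and of $e^\eps-e^0$ lies in
$[0,(1+\gamma)\sqrt{\bar\eps}\,]$.

\item For $\lambda,\nu>0$, there is a linear equilibrium with these residuals, unique up to
the signs of the messages. In it,
\[
b_{ji}=\tau_i(v_j-h_{ji})_+,\qquad
\varphi_{ij}=\frac{(v_j-h_{ji})_+}{v_j-p_{ji}},
\]
and agent $i$'s expected speaking cost is
$\kappa_i=\frac\gamma{d_i}\sum_{j\in N_i}b_{ji}(e_{ji}-e_{ii})$.

\item Every linear equilibrium has $v\ge v^\eps$ and $e\ge e^\eps$, entry by entry.
\end{enumerate}
\end{theorem}

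We call the equilibrium in (ii) the \emph{responsive equilibrium}. By (iii), it maximizes all
the covariances $\E[a_j\theta]$ and $\E[a_jx_i]$ at once among linear equilibria. The proof
shows that any linear equilibrium with other residuals leaves some link silent although its
floor is under water.

In the limit $\lambda\nu\to0$, the message from $i$ to $j$ falls into one of three regimes:
\[
\varphi_{ij}\longrightarrow
\begin{cases}
1, & e^0_{ii}\le p^0_{ji},\\[2pt]
\dfrac{v^0_j-e^0_{ii}}{v^0_j-p^0_{ji}}, & p^0_{ji}<e^0_{ii}<v^0_j,\\[8pt]
0, & e^0_{ii}\ge v^0_j .
\end{cases}
\]
A speaker who would like her listener to react more is understood perfectly. A speaker who
would like her listener to react less speaks so softly that information is lost, and may fall
silent. Information is thus lost through understatement alone.\footnote{Given $v^0$, the
column $e^0_{\cdot i}$ is the value of a game on a discounted random walk. The walk pays
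$v^0_k$ when it leaves $\bar N_i$ at $k$. At a neighbor $j$ of $i$, a minimizer may stop it and
pay $v^0_j$; otherwise a maximizer may restart it at $i$. Without the minimizer, this is the
restart problem that \citet{KV} use to compute Gittins indices.}

\subsection{Full revelation without closure}

\begin{definition}[Transparent network]
A network is transparent, at given $\sigma,\gamma$ and precisions, if all fidelities in the
responsive equilibrium tend to one as $\lambda\nu\to0$.
\end{definition}

\begin{theorem}[Transparent networks]\label{thm:transparent}
A network is transparent if and only if
\begin{equation}\label{eq:outward}
\hat e_{ji}\ge\hat e_{ii}\qquad\text{for all }i\text{ and all }j\in N_i .
\end{equation}
In that case the limiting residuals are those of the honest benchmark. Moreover:
\begin{enumerate}[(i)]
\item Let all precisions equal $\tau$. Every $d$-regular network is transparent if
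$\gamma\le1$, and every vertex-transitive one is transparent for all $\gamma$. In both cases
\[
\lim_{\lambda\nu\to0}\kappa_i\le\frac{\gamma^2\tau}{(\sigma+(d+1)\tau)^2}.
\]
\item Fix $\sigma$, $\gamma$ and a compact interval in $(0,\infty)$. For each $n$, fix
precisions in that interval. The proportion of networks on $n$ labeled agents that are
transparent tends to one.
\item For any parameters, a tree is transparent if and only if it is a star.
\item A network is transparent with all limiting speaking costs equal to zero if and only if
its components are cliques.
\end{enumerate}
\end{theorem}

With no friction at all, the sender's first-order condition for truthful talk requires
equality in \eqref{eq:outward}. An arbitrarily small friction replaces that equality by an
inequality, which most networks satisfy. What is special about cliques is that revelation in
them is free.

\subsection{The line revisited}

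Take the line $1$--$2$--$3$ with $\sigma=\gamma=\tau_i=1$, on which \citet{Pin} shows that
truthful talk fails. The honest actions include
$\hat a_1=\frac3{10}x_1+\frac7{20}x_2$ and
$\hat a_2=\frac15x_1+\frac3{10}x_2+\frac15x_3$. By \eqref{eq:budget},
\[
\hat e_{11}=\tfrac1{20},\qquad \hat e_{21}=\tfrac1{10},\qquad
\hat e_{12}=\hat e_{22}=0,
\]
and symmetrically for agent $3$. Condition \eqref{eq:outward} holds, so all four messages are
fully revealing in the limit. The center pays nothing. Each end agent pays
$\frac15(\frac1{10}-\frac1{20})=\frac1{100}$, while her posterior variance is $\frac13$.

\section{Exclusive Information Clubs}
\label{sec:clubs}

We turn to the accuracy of actions on networks that need not be transparent. If nobody is
poorly informed, the pattern of links has little effect.

\begin{proposition}[A guarantee for every network]\label{prop:guarantee}
Let $S_{\min}=\min_j\sum_{i\in\bar N_j}\tau_i$. In the responsive equilibrium, every agent
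satisfies
\[
\E(a_j-\theta)^2\le\frac{1+\gamma}{\sigma+S_{\min}}+(1+\gamma)\sqrt{\bar\eps}.
\]
\end{proposition}

The number $1/(\sigma+S_{\min})$ is the posterior variance of the worst placed agent under
honesty. When some agents are poorly informed, we need to know how far their influence
reaches. Let $(X_t)$ be the simple random walk on $g$ started at $i$, and let $T_i$ be the
first time it is outside $\bar N_i$. We set $\rho^\infty=0$.

\begin{definition}[Exposure and admission]
The exposure of $i$ to the outside of $W\subseteq N$ is
\[
q_i(W)=\E\big[\rho^{T_i}\mathbf 1\{X_{T_i}\notin W\}\big].
\]
For $\delta\in(0,1)$, let $\Gamma_\delta(W)$ be the set of agents $j$ such that
\begin{enumerate}[(a)]
\item at least a share $1-\delta$ of $j$'s neighbors are in $W$, and
\item the agents $i\in\bar N_j$ with $q_i(W)\le\delta$ have total precision at least $1/\delta$.
\end{enumerate}
The clubs of order $t=0,1,\ldots$ are $W^0_\delta=N$ and
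$W^{t+1}_\delta=\Gamma_\delta(W^t_\delta)$.
\end{definition}

The map $\Gamma_\delta$ is monotone, so the clubs are nested. They depend only on the network,
the precisions and $\gamma$. A club may have links to the outside and need not contain any
triangle.

\begin{theorem}[Who acts correctly]\label{thm:learning}
Fix $\sigma,\gamma>0$ and let $C=(1+\gamma)\big(1+(1+\gamma)/\sigma\big)$.
\begin{enumerate}[(i)]
\item In the responsive equilibrium, every $j\in W^t_\delta$ has
\[
\E(a_j-\theta)^2\le\rho^t/\sigma+C\delta+(1+\gamma)\sqrt{\bar\eps}.
\]
\item There is $c>0$, depending only on $\sigma,\gamma,\delta,t$, such that every
$j\notin W^t_\delta$ has $\E(a_j-\theta)^2\ge c$ in every linear equilibrium, for all
$\lambda,\nu>0$.
\item Take any sequence of networks, precisions and frictions with $\bar\eps\to0$, and one
agent in each network. Her action in the responsive equilibrium converges to $\theta$ in mean
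square if and only if, for all $\delta$ and $t$, she eventually belongs to $W^t_\delta$.
\item In the honest benchmark the same criterion holds with the restriction
$q_i(W)\le\delta$ deleted from \textup{(b)}. If precisions are equal within each network, the
two criteria are equivalent.
\end{enumerate}
\end{theorem}

An exposed informant underreacts to her own signal, because her contacts must accommodate
people who know little. She wants her listeners to underreact as much, and garbles her messages
until they do. Adding more such informants does not help, since each then says less.

With unequal precisions the two criteria can differ for almost everyone. Let $s$ be a large
integer. Take $s^2$ cliques of $s^3$ laymen each. Give each clique its own $s$ experts, linked
to all its members. Link all experts to the same $s^4$ intermediaries, and all intermediaries
to the same $s^4$ outsiders. Experts have precision $1$, and all others have precision
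$s^{-6}$. Laymen make up a share of the population that tends to one.

Each layman has $s$ experts and has almost all her links to other laymen. Under honesty her
action therefore converges to the state. But outsiders are not in $W^1_\delta$, and the walk
from an expert reaches an outsider in two steps with probability tending to one. For
$\delta<\rho^2$ and large $s$, no layman is in $W^2_\delta$. In every linear equilibrium the
laymen's errors stay bounded away from zero.

\subsection{Hierarchies and the frictionless game}
\label{sec:hierarchy}

With many informants, one might hope that a nonlinear code or a comparison of reports would
remove the problem of understatement. The next result shows that in general it does not. It
concerns what agents know, measured by the expected posterior variance
\[
R_k=\E(\theta-\E_k\theta)^2 .
\]
Let all precisions equal $\tau$. Under honesty, $R_k=1/(\sigma+(d_k+1)\tau)$ on every network.
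Fix an integer $L\ge2$ with
\begin{equation}\label{eq:L}
5\rho^{L+1}\le\chi,\qquad\text{where }\ \chi=1-\sqrt{\frac{2\tau}{\sigma+2\tau}} .
\end{equation}
For instance, $L=4$ works when $\sigma=\tau=\gamma=1$.

\begin{definition}[Hierarchy]
The hierarchy $H(K,M)$ has a top layer $V_0=\{0\}$ and middle layers $V_1,\ldots,V_L$, with
$|V_1|=K$ and $|V_\ell|=M^{\ell-1}$ for $\ell\ge2$. Any two agents in consecutive layers are
linked. Each member of $V_L$ also has $M^L$ leaves of her own. There are no other links.
\end{definition}

\begin{theorem}[No uniform law of large numbers]\label{thm:hierarchy}
Fix $\sigma,\tau,\gamma>0$ and $L$ as in \eqref{eq:L}. Consider all equilibria, pure or mixed,
of the game with $\lambda=0$ and $\nu\ge0$, together with all linear equilibria of the games
with $\lambda,\nu>0$. There is $c>0$ with the following property. For every $K$ there are
$\delta>0$ and $M_0$ such that, in every such equilibrium on $H(K,M)$ with $M\ge M_0$,
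\[
R_k\le\delta\ \text{ for all }k\in V_1\cup\cdots\cup V_L
\qquad\Longrightarrow\qquad R_0\ge c .
\]
Consequently, for every function $f$ with $f(d)\to0$ as $d\to\infty$, there is a hierarchy on
which every such equilibrium has $R_k>f(d_k)$ for some agent $k$ who is not a leaf.
\end{theorem}

The constant $c$ does not depend on the number $K$ of advisers. In particular, the factor by
which strategic talk must inflate some agent's posterior variance is unbounded across networks,
however weak the coordination motive and whichever equilibrium is played.\footnote{This is
compatible with Theorem~\ref{thm:learning}(iv). Under honesty the top agent learns the state,
but her action does not converge to it, because she accommodates the layers below.}

If the advisers in $V_1$ learn the state from below, they all take nearly the same action. That
action is drawn toward the prior mean by the leaves, and the top agent's action is drawn less.
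An adviser can garble her signal so that it looks exactly like a signal of the state
$(1-t)\theta$. If the top agent learned the state, the first-order effects of these $K$
deviations would add up to a move of her action toward the advisers' action. At least one of the
deviations would then be profitable.

\section{Conclusion}
\label{sec:conclusion}

The clubs of \citet{Pin} have two features: they are closed, and they keep the less informed
out. Once talk carries a small cost and a little noise, these features can be examined
separately on every network. In the responsive equilibrium, closure makes revelation free but
is not needed for it. Accurate action does require a form of exclusion, and the requirement
extends to an agent's informants.

The results have three limits. Theorems~\ref{thm:solution}, \ref{thm:transparent} and
\ref{thm:learning} concern linear equilibria, and we do not claim that nonlinear equilibria
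obey the same learning criterion. Theorem~\ref{thm:hierarchy} covers all frictionless
equilibria, but it rules out only a rate that is uniform across networks, and leaves open slow
learning along a particular sequence. Lastly, the network is taken as given.
Theorem~\ref{thm:solution} assigns computable payoffs to all networks, so it can serve as the
continuation for a study of pairwise stable communication structures.

\newpage
\appendix

\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:positive}}

\begin{proof}
Put
\[
r_j=v_j-\rho(Pv)_j,\qquad
\bar b_{ji}=\frac1{d_j}\sum_{k\in N_j}b_{ki},\qquad
\Pi_j=\sigma+\sum_i(1-\pi_{ji})\tau_i .
\]
The first part of \eqref{eq:budget} gives $v_j-p_{ji}=r_j+\rho\bar b_{ji}/\tau_i$. Consistency
then yields
\begin{equation}\label{eq:b}
b_{ji}=(1-\pi_{ji})\big(\tau_ir_j+\rho\bar b_{ji}\big).
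\end{equation}
The second part gives $\sigma r_j=1-\rho-\sum_ib_{ji}+\rho\sum_i\bar b_{ji}$. Substituting
\eqref{eq:b},
\begin{equation}\label{eq:r}
\Pi_jr_j=1-\rho+\rho\sum_i\pi_{ji}\bar b_{ji}.
\end{equation}
Inserting \eqref{eq:r} into \eqref{eq:b} shows that $b$ is a fixed point of an affine map with
nonnegative coefficients. Since $\sum_i(1-\pi_{ji})\tau_i\le\Pi_j$, this map is a contraction
of modulus $\rho$ for the norm $\max_j\sum_i|b_{ji}|$. Hence $b$ is unique and nonnegative, and
it determines $(v,e)$.

By \eqref{eq:r}, $r_j>0$. Thus $v=(I-\rho P)^{-1}r>0$ and $\rho(Pv)_j<v_j$. From $b\ge0$ we get
$e_{ji}\le v_j\le1/\sigma$, so $p_{ji}\le\rho(Pv)_j<v_j$, and therefore $p_{ji}\le e_{ji}$. The
last inequality shows that the smallest entry of $e$ is at least $\rho$ times itself. Hence
$e\ge0$ and $p\ge0$.
\end{proof}

We record three consequences. First, for any consistent pair with $e_{ki}=v_k$ for
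$k\notin\bar N_i$, iterating $e_{ki}\ge p_{ki}$ along the random walk gives
\begin{equation}\label{eq:exit}
e_{ii}\ge\E\big[\rho^{T_i}v_{X_{T_i}}\big],
\end{equation}
with equality in the honest benchmark. Second, $\sum_i\bar b_{ji}\le1$, so \eqref{eq:r} gives
$1-\rho\le\Pi_jr_j\le1$ and
\begin{equation}\label{eq:vbounds}
\frac1{\max_k\Pi_k}\le v_j\le\frac{1+\gamma}{\min_k\Pi_k}.
\end{equation}
Third, in the honest benchmark and in any linear equilibrium, whose residuals are shown below to
be consistent,
\begin{equation}\label{eq:mse}
\sigma v_j^2\le\E(a_j-\theta)^2\le v_j .
\end{equation}
The lower bound is the Cauchy--Schwarz inequality. For the upper bound, write
$\E(a_j-\theta)^2=v_j-\E[(\theta-a_j)a_j]$. The hearing noises in $a_j$ enter no other action,
so \eqref{eq:BR} gives
\[
\E[(\theta-a_j)a_j]=\rho\,\E[(\theta-(Pa)_j)a_j]=\sum_ib_{ji}p_{ji}\ge0 .
\]

\subsection*{Proof of Theorem~\ref{thm:solution}}

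\begin{proof}
\emph{Step 1: the system.} Given any array $e$, compute $p$ and $h$. The first equation of
\eqref{eq:water} has a unique solution $v_j(e)$, because its left side is continuous, strictly
increasing and unbounded in both directions. Define
\[
(\mathcal T_\eps e)_{ji}=\min\{v_j(e),h_{ji}\}.
\]
Floors are nondecreasing in $e$, and $v_j(e)$ is nondecreasing in the floors. So
$\mathcal T_\eps$ is monotone. Adding a constant $\alpha\ge0$ to all entries of $e$ raises each
finite floor by $\rho\alpha$, and hence raises $v_j(e)$ by at most $\rho\alpha$. These two
properties make $\mathcal T_\eps$ a contraction of modulus $\rho$ in the maximum norm. Its fixed
point gives the unique solution of \eqref{eq:water}.

At the solution, either $e_{ji}=v_j$ or $p_{ji}\le h_{ji}=e_{ji}<v_j$. Equation
\eqref{eq:budget} holds by \eqref{eq:water}. So the solution is consistent.
Lemma~\ref{lem:positive} gives $p_{jj}<v_j$, and hence $e_{jj}=p_{jj}$.

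Passing from $0$ to $\eps$ raises each floor by at most $\sqrt{\bar\eps}$. Therefore
$\mathcal T_0\le\mathcal T_\eps\le\mathcal T_0+\sqrt{\bar\eps}$, and
\[
0\le e^\eps-e^0\le\frac{\sqrt{\bar\eps}}{1-\rho}=(1+\gamma)\sqrt{\bar\eps}.
\]
The floors at the two solutions are ordered in the same way, and differ by at most
$\rho(1+\gamma)\sqrt{\bar\eps}+\sqrt{\bar\eps}=(1+\gamma)\sqrt{\bar\eps}$. The same then holds
for $v^\eps$ and $v^0$. This proves (i).

\emph{Step 2: equilibrium conditions.} Consider a linear profile. All variables are jointly
Gaussian with mean zero. So \eqref{eq:BR} holds exactly when
$(\theta-a_j)-\rho(\theta-(Pa)_j)$ is uncorrelated with $x_j$ and with each $y_{ij}$. As
$\zeta_{ij}$ enters only $a_j$, this means
\begin{equation}\label{eq:listener}
e_{jj}=p_{jj},\qquad \mu_{ij}(e_{ji}-p_{ji})=\nu\beta_{ji}\quad(i\in N_j).
\end{equation}
A change in $m_{ij}$ moves $a_j$ at rate $\beta_{ji}$. It affects neither the other agents nor
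what $i$ hears. The first-order condition for $m_{ij}$ is therefore
$\gamma\beta_{ji}\E[a_j-a_i\mid x_i]+\lambda m_{ij}=0$. Since
$\E[a_j-a_i\mid x_i]=(e_{ii}-e_{ji})x_i/\Var(x_i)$, it reads
\begin{equation}\label{eq:speaker}
\gamma\beta_{ji}(e_{ji}-e_{ii})=\lambda\Var(x_i)\,\mu_{ij}.
\end{equation}
Given $x_i$ and the others' linear rules, $i$'s expected loss is jointly convex in her message
vector and her action rule. So \eqref{eq:listener} and \eqref{eq:speaker} are necessary and
sufficient for optimality against all joint deviations. Heard messages have full support, so
Bayes' rule gives all beliefs. After a deviation of her own, an agent takes her best action
given what she said.

Put $\pi_{ji}=1-\varphi_{ij}$ for $i\in N_j$, $\pi_{jj}=0$, and $\pi_{ji}=1$ otherwise.
Multiplying \eqref{eq:listener} by $\mu_{ij}$ gives
\begin{equation}\label{eq:mu}
\mu_{ij}^2(e_{ji}-p_{ji})=\nu\tau_i(v_j-e_{ji}),
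\end{equation}
which says that the residuals of a linear equilibrium are consistent with $\pi$. For
$i\in N_j$, Lemma~\ref{lem:positive} then gives $e_{ji}-p_{ji}=\pi_{ji}(v_j-p_{ji})>0$.

If $\mu_{ij}=0$, then $e_{ji}=v_j$. If $\mu_{ij}\ne0$, then $e_{ji}<v_j$ by \eqref{eq:mu}, and
eliminating $\beta_{ji}$ from \eqref{eq:listener} and \eqref{eq:speaker} gives
\eqref{eq:product}. Both factors there are positive, so $e_{ji}$ is the larger root, which is
$h_{ji}$.

\emph{Step 3: existence.} Take the solution of \eqref{eq:water} for $\lambda,\nu>0$, and define
$b$ by \eqref{eq:budget}. For $i\in N_j$ with $h_{ji}<v_j$, set
\[
\mu_{ij}=\sqrt{\frac{\nu b_{ji}}{h_{ji}-p_{ji}}},\qquad \beta_{ji}=\frac{b_{ji}}{\mu_{ij}} .
\]
The denominator is positive because $\eps_i>0$. On all other links set
$\mu_{ij}=\beta_{ji}=0$. This profile has residuals $(v^\eps,e^\eps)$. It satisfies
\eqref{eq:listener} by construction, and \eqref{eq:speaker} because $h_{ji}$ solves
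\eqref{eq:product}. So it is an equilibrium.

Conversely, the residuals determine $\mu_{ij}^2$ by \eqref{eq:mu}, and $\mu_{ij}$ determines
$\beta_{ji}$ by \eqref{eq:listener}. The formula for $\varphi_{ij}$ follows from
$v_j-e_{ji}=\varphi_{ij}(v_j-p_{ji})$. Multiplying \eqref{eq:speaker} by $\mu_{ij}/d_i$ and
summing over $j$ gives $\kappa_i$. This proves (ii).

\emph{Step 4: comparison.} By Step 2, every linear equilibrium has
$e_{ji}\ge\min\{v_j,h_{ji}\}$, with equality unless $\mu_{ij}=0$ and $h_{ji}<v_j$. Thus
$v_j-e_{ji}\le(v_j-h_{ji})_+$, and \eqref{eq:budget} implies $v_j\ge v_j(e)$. It follows that
$e\ge\mathcal T_\eps e$. Iterating this monotone contraction gives $e\ge e^\eps$, and then
$v_j\ge v_j(e)\ge v_j(e^\eps)=v_j^\eps$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:transparent}}

\begin{proof}
By Theorem~\ref{thm:solution}, $\varphi_{ij}\to(v^0_j-e^0_{ji})/(v^0_j-p^0_{ji})$, and the
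denominator is positive. So the network is transparent exactly when $e^0_{ji}=p^0_{ji}$ on all
links. By the uniqueness in Lemma~\ref{lem:positive}, this means $(v^0,e^0)=(\hat v,\hat e)$.
For $i\in\bar N_j$ we have $\hat e_{ji}=\hat p_{ji}<\hat v_j$. Hence $(\hat v,\hat e)$ solves
\eqref{eq:water} at $\eps=0$ exactly when $\hat p_{ji}\ge\hat p_{ii}$ on all links, which is
\eqref{eq:outward}.

\emph{Part (i).} For $j\in\bar N_i$, the equation $\hat e_{ji}=\hat p_{ji}$ can be written as
$(d+\rho)\hat e_{ji}=\rho\sum_{k\in\bar N_j}\hat e_{ki}$. Subtracting the equation for $j=i$,
\[
(d+\rho)(\hat e_{ji}-\hat e_{ii})
=\rho\Big(\sum_{k\in\bar N_j\setminus\bar N_i}\hat v_k
-\sum_{k\in\bar N_i\setminus\bar N_j}\hat e_{ki}\Big).
\]
The two sums have equally many terms, and each term of the second is at most
$\rho\max_k\hat v_k$. It therefore suffices that $\rho\max_k\hat v_k\le\min_k\hat v_k$. On a
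vertex-transitive network, $\hat v$ is constant by uniqueness. On any regular network,
\eqref{eq:vbounds} with $\Pi=\sigma+(d+1)\tau$ gives $\rho\max_k\hat v_k\le\gamma/\Pi$ and
$\min_k\hat v_k\ge1/\Pi$, which is enough when $\gamma\le1$.

For the cost, note that $\hat b_{ji}\le\tau\hat v_j\le\tau(1+\gamma)/\Pi$. The differences
$\hat e_{ji}-\hat e_{ii}$ are nonnegative. Their average over $j\in N_i$ is $1-\rho$ times the
average of $\hat e_{ji}$, so it is at most $(1-\rho)\gamma/\Pi$. Multiplying the two bounds and
$\gamma$ gives $\gamma^2\tau/\Pi^2$.

\emph{Part (ii).} Draw each link independently with probability $1/2$, and let
$S=\sum_{i\in N}\tau_i$, which is of order $n$. By Hoeffding's inequality and a union bound, with
probability tending to one the following hold uniformly over $j\ne k$:
\[
d_j\sim\frac n2,\qquad |N_j\cap N_k|\sim\frac n4,\qquad
\sum_{i\in\bar N_j}\tau_i\sim\frac S2,\qquad
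\sum_{i\in\bar N_k\setminus\bar N_j}\tau_i\sim\frac S4 .
\]
Put $w_{ji}=S\hat b_{ji}/\tau_i$. These numbers are uniformly bounded by \eqref{eq:vbounds}. Let
$w^-$ and $w^+$ be their minimum and maximum over linked pairs. Equation \eqref{eq:r} gives
\[
2(1-\rho)+\tfrac\rho2w^--o(1)\ \le\ S\hat r_j\ \le\ 2(1-\rho)+\tfrac\rho2w^++o(1).
\]
For a linked pair, \eqref{eq:b} shows that $w_{ji}-S\hat r_j$ lies between $\frac\rho2w^--o(1)$
and $\frac\rho2w^++o(1)$. Therefore $w^+\le2(1-\rho)+\rho w^++o(1)$, and the reverse inequality
holds for $w^-$. Both tend to $2$.

It follows, uniformly, that $S\hat r_j\to2-\rho$, that $S\hat v_j\to(2-\rho)/(1-\rho)$, and, by
\eqref{eq:b}, that $w_{ii}\to2+\rho$. Hence on all links
\[
S(\hat e_{ji}-\hat e_{ii})=S(\hat v_j-\hat v_i)+w_{ii}-w_{ji}\longrightarrow\rho>0 .
\]

\emph{Parts (iii) and (iv).} By equality in \eqref{eq:exit} and $\hat v>0$, we have
$\hat e_{ii}=0$ exactly when $\bar N_i$ is the whole component of $i$. Such an agent satisfies
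\eqref{eq:outward} as a sender. So does a leaf $i$ with neighbor $j$, since
$\hat e_{ii}=\rho\hat e_{ji}$. Thus stars are transparent. In any other tree, take a leaf $j$ and
her neighbor $i$. Then $\hat e_{ii}>0$ and $\hat e_{ji}=\rho\hat e_{ii}<\hat e_{ii}$, so
\eqref{eq:outward} fails.

Finally, $\hat b_{ji}>0$ on all links. So transparency with zero limiting costs means
$\hat e_{ji}=\hat e_{ii}$ on all links. As $\hat e_{ii}$ is $\rho$ times the average of the
nonnegative numbers $\hat e_{ji}$, this holds exactly when $\hat e_{ii}=0$ for all $i$, that is,
when all components are cliques.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:guarantee}}

\begin{proof}
Let $j$ maximize $v^0_j$. At $\eps=0$ every finite floor is an entry of $p^0$, and so is at most
$\rho v^0_j$. Then \eqref{eq:water} gives $(\sigma+(1-\rho)S_{\min})v^0_j\le1$, so
$v^0_j\le(1+\gamma)/(\sigma+S_{\min})$. Apply Theorem~\ref{thm:solution}(i) and \eqref{eq:mse}.
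\end{proof}

\subsection*{Proof of Theorem~\ref{thm:learning}}

\begin{proof}
In this proof $(v,e)$ denotes the solution at $\eps=0$.

\emph{Part (i).} Suppose $v\le B$ on $W$, with $B\ge0$. We first show that
\begin{equation}\label{eq:good}
q_i(W)\le\delta\quad\Longrightarrow\quad e_{ii}\le\rho B+(1+\gamma)\delta/\sigma .
\end{equation}
Put $B'=\max\{B,e_{ii}\}$ and $f_k=(e_{ki}-B')_+$. For $k\notin\bar N_i$ we have $e_{ki}=v_k$, so
$f_k\le\sigma^{-1}\mathbf 1\{k\notin W\}$. For $k\in\bar N_i$ we have
$e_{ki}\le\max\{e_{ii},p_{ki}\}$ and $p_{ki}\le\rho B'+\rho(Pf)_k$, so $f_k\le\rho(Pf)_k$.
Iterating until the walk leaves $\bar N_i$ gives $\rho(Pf)_i\le q_i(W)/\sigma$. Hence
\[
e_{ii}=p_{ii}\le\rho\max\{B,e_{ii}\}+\delta/\sigma,
\]
and \eqref{eq:good} follows whichever term attains the maximum.

Now let $j\in\Gamma_\delta(W)$. By (a), $p_{ji}\le\rho(Pv)_j\le\rho B+\delta/\sigma$ for all $i$.
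By (b) and \eqref{eq:good}, sources of total precision at least $1/\delta$ have floors at most
$\rho B+(1+\gamma)\delta/\sigma$. By \eqref{eq:water}, $v_j$ exceeds this number by at most
$\delta$. So $v\le\rho B+(1-\rho)C\delta$ on $\Gamma_\delta(W)$. Starting from $B=1/\sigma$,
induction gives $v\le\rho^t/\sigma+C\delta$ on $W^t_\delta$. Apply
Theorem~\ref{thm:solution}(i) and \eqref{eq:mse}.

\emph{Part (ii).} For $\alpha>0$ let $A(\alpha)=\{j:v_j\le\alpha\}$, and put
\[
\alpha'=\min\Big\{\frac{\rho\delta\alpha}2,\ \frac\delta8,\ \frac1{2\sigma}\Big\}.
\]
We claim that $A(\alpha')\subseteq\Gamma_\delta(A(\alpha))$. Let $v_j\le\alpha'$. Since
$\rho(Pv)_j<v_j$, the share of $j$'s neighbors outside $A(\alpha)$ is at most
$\alpha'/(\rho\alpha)\le\delta$. This gives (a).

By \eqref{eq:budget}, $\sum_ib_{ji}\ge1/2$, while $b_{ji}\le\tau_i\alpha'$. So the agents with
$b_{ji}>0$ have total precision at least $1/(2\alpha')\ge1/\delta$. Each of them lies in
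$\bar N_j$ and has $e_{ii}\le h_{ji}<v_j\le\alpha'$. By \eqref{eq:exit},
$\alpha\,q_i(A(\alpha))\le e_{ii}$, so $q_i(A(\alpha))\le\delta$. This gives (b) and the claim.

Set $\alpha_0=1/\sigma$ and $\alpha_{t+1}=\alpha_t'$. Monotonicity of $\Gamma_\delta$ gives
$A(\alpha_t)\subseteq W^t_\delta$. If $j\notin W^t_\delta$, then $v_j>\alpha_t$. By
Theorem~\ref{thm:solution}(i) and (iii), her residual is at least as large in every linear
equilibrium. By \eqref{eq:mse}, we may take $c=\sigma\alpha_t^2$.

\emph{Part (iii)} follows from (i) and (ii).

\emph{Part (iv).} The honest residuals satisfy \eqref{eq:water} with floors $\hat p_{ji}$ for
$i\in\bar N_j$. Omitting the steps about exposure in the two arguments above therefore proves
the honest criterion. Deleting a restriction enlarges the clubs, so the strategic criterion
implies the honest one.

For the converse, let all precisions equal $\tau$ and put $\hat A(\alpha)=\{j:\hat v_j\le\alpha\}$.
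Take $j\in\hat A(\alpha')$. Condition (a) holds for $\hat A(\alpha)$ as before. At least half of
$j$'s neighbors have $\hat v_i\le\delta\alpha$, because
$(P\hat v)_j\le\alpha'/\rho\le\delta\alpha/2$. Each of these has
$q_i(\hat A(\alpha))\le\hat e_{ii}/\alpha\le\hat v_i/\alpha\le\delta$. Also
$(d_j+1)\tau\ge1/(2\alpha')$, so their total precision is at least
$d_j\tau/2\ge1/(8\alpha')\ge1/\delta$. Thus $\hat A(\alpha')\subseteq\Gamma_\delta(\hat A(\alpha))$,
and $\hat A(\alpha_t)\subseteq W^t_\delta$ for all $t$. By \eqref{eq:mse}, an agent whose honest
action converges to $\theta$ eventually lies in each $\hat A(\alpha_t)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hierarchy}}

\begin{proof}
Write $\|\cdot\|_q$ for the $L^q$ norm. Let $\omega_k$ consist of $x_k$ and agent $k$'s private
randomization. Given $\theta$, the $\omega_k$ and the hearing noises are independent.

The best-response map in \eqref{eq:BR} is a contraction for the norm $\max_k\|a_k\|_2$. For any
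$q\ge2$, its iterates from zero satisfy $\|a_k\|_q\le\|\theta\|_q$. By Fatou's lemma, so do
equilibrium actions. We use this bound throughout.

\emph{Step 1: average leaf behavior is smooth in the state.} For $k\in V_L$, let
$F_k(\theta,\omega_k)$ be the average of $\E[a_w\mid\theta,\omega_k]$ over the leaves $w$ of $k$.
Let $F(\theta)$ be the average of $\E[a_w\mid\theta]$ over all leaves. The action of a leaf $w$ of
$k$ involves only the signals $x_w$ and $x_k$. So $F$ is smooth, and $F'(\theta)$ is the average of
$\tau\E[a_w(\eta_w+\eta_k)\mid\theta]$. For $q\ge2$,
\[
\|F_k\|_q,\ \|F\|_q\le\|\theta\|_q,\qquad \|F'\|_q\le\sqrt{2\tau}\,\|\theta\|_q .
\]
The likelihood ratio of $\theta'$ to $\theta$ for two signals has variance
$e^{2\tau(\theta'-\theta)^2}-1$ under $\theta$, and that for one signal has smaller variance. By
the Cauchy--Schwarz inequality, each $G\in\{F,F_k\}$ satisfies
\[
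|G(\theta',\omega)-G(\theta,\omega)|\le\Lambda(\theta,\omega)
\big(e^{2\tau(\theta'-\theta)^2}-1\big)^{1/2},
\qquad \|\Lambda\|_2\le\|\theta\|_2 .
\]
Here $\omega=\omega_k$ for $F_k$, there is no $\omega$ for $F$, and $\Lambda^2$ is the
corresponding average conditional second moment of the leaves' actions.

Consider an agent $j$ who knows $\omega$, and let $\theta'$ be an independent draw from her
posterior. Then $\E(\theta'-\theta)^2=2R_j$ and
$\E\big(G(\theta',\omega)-G(\theta,\omega)\big)^2=2\|G-\E_jG\|_2^2$. As $R_j\to0$, the difference
$G(\theta',\omega)-G(\theta,\omega)$ tends to zero in probability and is bounded in $L^4$. Hence
\begin{equation}\label{eq:predict}
\|G-\E_jG\|_2\longrightarrow0\quad\text{as }R_j\to0,
\end{equation}
uniformly over $K$, $M$, the agent and the equilibrium.

Define
\[
\psi=\theta-F(\theta),\qquad z=\rho^L\psi,\qquad u=\theta-z .
\]
For a leaf $w$ of $k$,
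$\E[\theta a_w]\le\|\E[\theta\mid x_w,x_k]\|_2\,\|\theta\|_2=(1-\chi)/\sigma$. Also
$\|\psi\|_4^2\le4\sqrt3/\sigma$ and $\|\sigma\theta^2-1\|_2=\sqrt2$. Therefore
\begin{equation}\label{eq:psi}
\E[\theta\psi]\ge\chi/\sigma,\qquad \E[\psi^2(\sigma\theta^2-1)]\le4\sqrt6/\sigma .
\end{equation}

\emph{Step 2: the advisers take a common action.} Fix $K$, and take any sequence of equilibria
with $M\to\infty$ and $\max_{k\in V_1\cup\cdots\cup V_L}R_k\to0$. In this step, $o(1)$ denotes a
term that tends to zero in $L^2$, uniformly over the agents concerned.

A member of $V_\ell$ has $M^\ell$ neighbors below her, and their share among all her neighbors
tends to one. For $k\in V_L$, the actions of her leaves are independent given
$(\theta,\omega_k)$, so their average is $F_k+o(1)$. By \eqref{eq:BR} and \eqref{eq:predict},
\[
a_k=(1-\rho)\theta+\rho F_k+o(1).
\]
The $F_k$ are independent given $\theta$, and $|V_L|\to\infty$. So the average action in $V_L$ is
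$\theta-\rho\psi+o(1)$. Applying \eqref{eq:BR} and \eqref{eq:predict} one layer at a time, every
member of $V_\ell$ with $1\le\ell<L$ plays $\theta-\rho^{L-\ell+1}\psi+o(1)$. In particular,
\begin{equation}\label{eq:common}
a_i=u+o(1)\quad(i\in V_1),\qquad a_0=\E_0[\theta-\rho z]+o(1).
\end{equation}

\emph{Step 3: imitating a milder state.} Fix $i\in V_1$ and a small $t>0$. Agent $i$ can form
\[
x_i'=(1-t)x_i+Z,\qquad Z\sim\mathcal N\big(0,(2t-t^2)/\tau\big),
\]
with $Z$ independent of everything else. Given $\theta$, the variable $x_i'$ has law
$\mathcal N((1-t)\theta,1/\tau)$. Let her speak to agent $0$ as if her signal were $x_i'$, and keep
her other messages and her action exactly as they would have been. Only agent $0$'s action
changes; call it $a_0'$.

The expected speaking cost does not rise. Either $\lambda=0$, or the message is linear and
$\Var(x_i')<\Var(x_i)$. So equilibrium requires
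\[
\E(a_0'-a_i)^2\ge\E(a_0-a_i)^2 .
\]
The law of $(\theta,a_0')$ is that of $(\theta,a_0)$ after reweighting by
\[
J_t=\exp\big(-t\tau\theta\eta_i-t^2\tau\theta^2/2\big).
\]
For small $t$, the moment $\E J_t^2=\E e^{t^2\tau\theta^2}$ is bounded, and hence so is
$\|a_0'\|_2$. By \eqref{eq:common}, we may replace $a_i$ by $u$ at a cost that tends to zero. With
$\Delta=a_0-u$, we obtain $\liminf\E[\Delta^2(J_t-1)]\ge0$ along the sequence. Moreover,
\[
\|J_t-1+t\tau\theta\eta_i\|_2^2=\E\big[e^{t^2\tau\theta^2}-1-t^2\tau\theta^2\big]=O(t^4),
\]
and $\|\Delta\|_4$ is bounded. Dividing by $t$ and then letting $t\to0$ gives
\begin{equation}\label{eq:IC}
\limsup\ \E[\Delta^2\,\tau\theta\eta_i]\le0\qquad\text{for each }i\in V_1 .
\end{equation}

\emph{Step 4: adding the deviations.} Condition on the signals of $V_0\cup V_1$ and on all
randomizations and hearing noises. This fixes $a_0$. The conditional law of $\theta$ is normal,
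and its log-density has derivative $-\sigma\theta+\tau\sum_{i\in V_0\cup V_1}\eta_i$. Gaussian
integration by parts, applied to $\theta\mapsto\theta(a_0-u(\theta))^2$, gives
\[
\sum_{i\in V_1}\E[\Delta^2\,\tau\theta\eta_i]=\Psi(\Delta),
\qquad
\Psi(Y):=\E\big[Y^2(\sigma\theta^2-1-\tau\theta\eta_0)\big]+2\,\E[\theta u'(\theta)Y].
\]
The moment bounds of Step 1 justify the integration. Since $K$ is fixed, \eqref{eq:IC} implies
$\limsup\Psi(\Delta)\le0$. The functional $\Psi$ contains no sum over advisers, which is why the
final constant will not depend on $K$.

Now evaluate $\Psi$ at $\Delta^*=(1-\rho)z$, the value that $\Delta$ would approach if agent $0$
knew the state. Use $u'=1-z'$, the independence of $\eta_0$ and $\theta$, and the identity
$2\E[\theta zz']=\E[z^2(\sigma\theta^2-1)]$. Then, by \eqref{eq:psi},
\begin{align*}
\Psi(\Delta^*)&=(1-\rho)\Big(2\,\E[\theta z]-\rho\,\E[z^2(\sigma\theta^2-1)]\Big)\\
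&\ge\frac{(1-\rho)\rho^L}{\sigma}\big(2\chi-4\sqrt6\,\rho^{L+1}\big)=:c_1 .
\end{align*}
By \eqref{eq:L} and $4\sqrt6<10$, we have $c_1>0$. H\"older's inequality gives
\begin{align*}
|\Psi(\Delta)-\Psi(\Delta^*)|
&\le\|\Delta-\Delta^*\|_2\Big(\|\Delta+\Delta^*\|_4\,\|\sigma\theta^2-1-\tau\theta\eta_0\|_4
+2\|\theta\|_4\|u'\|_4\Big)\\
&\le c_2\|\Delta-\Delta^*\|_2,
\end{align*}
where $c_2$ depends only on $\sigma$ and $\tau$. Hence
$\liminf\|\Delta-\Delta^*\|_2\ge c_1/c_2$.

\emph{Step 5: conclusion.} Put $Y=\theta-\rho z=(1-\rho^{L+1})\theta+\rho^{L+1}F(\theta)$. Then
$\Delta-\Delta^*=a_0-Y$, so \eqref{eq:common} gives
\[
\liminf\|Y-\E_0Y\|_2\ge c_1/c_2 .
\]
By \eqref{eq:predict}, there is $c>0$, independent of $K$, $M$ and the equilibrium, such that
$R_0<c$ implies $\|Y-\E_0Y\|_2\le c_1/(2c_2)$. Thus $R_0\ge c$ eventually along every sequence of
the kind considered in Step 2. If for some $K$ there were no $\delta$ and $M_0$ as in the
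statement, we could choose such a sequence with $R_0<c$ throughout, a contradiction.

Finally, given $f$, choose $K$ with $f(K)<c$. Take the corresponding $\delta$ and $M_0$, and choose
$M\ge M_0$ with $f(d)\le\delta$ for all $d\ge M$. Agent $0$ has degree $K$, and every middle agent
has degree at least $M$. So no equilibrium under consideration on $H(K,M)$ has $R_k\le f(d_k)$ for
all agents other than the leaves.
\end{proof}

\end{document}
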